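\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\vech}{\operatorname{vech}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}

\title{\bf Optimal Use of Auxiliary Simulations in Curvature Diagnostics for Intractable Normalizing Function Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate curvature diagnostic of Kang, Hughes, and Haran assesses $n$ draws from a doubly intractable posterior by using $N$ auxiliary simulations for each draw. Their main theorems bound the simulation error in its covariance matrix by $N^{-1/2}$ for independent draws and by $(b/N)^{1/2}$ for a Markov chain with batch size $b$. We swap the auxiliary variables between draws and average an unbiased statistic along the swaps. For every $N\ge4$ the errors become $O_P\{(nN)^{-1/2}\}$ and $o_P[\{b/(nN)\}^{1/2}]$. The first has the smallest constant that any method can obtain from these simulations when the dominating measure is treated as unknown. The second is negligible next to the sampling error of batch means. We also determine the best constant over all adaptive simulation strategies. The resulting diagnostic has a chi-squared limit with $2n$ simulations, whereas the plug-in diagnostic with fresh simulations needs more than order $n^{3/2}$. Our proofs need neither a quantitative overlap condition on the model nor a mixing bound for the swaps.
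\end{abstract}

\noindent{\it Keywords:} Batch means, Doubly intractable distributions, Nested Monte Carlo, Sample quality measure, Semiparametric efficiency

\section{Introduction}

Markov random fields \citep{Besag1974}, exponential random graph models \citep{Hunter2006}, and Conway--Maxwell--Poisson models \citep{Shmueli2005} all have likelihoods of the form $f(x\mid\theta)=h(x\mid\theta)/c(\theta)$ in which $c(\theta)$ cannot be evaluated. With a prior $p(\theta)$ this gives a doubly intractable posterior $\pi(\theta)\propto p(\theta)h(x\mid\theta)/c(\theta)$. Some samplers for such posteriors converge to $\pi$ \citep{Murray2006}. Faster ones often do not \citep{Liang2010}, and their accuracy depends on tuning \citep[see][for a review]{Park2018}.

Ordinary convergence diagnostics cannot tell that a sampler has the wrong limit, and kernel Stein discrepancies \citep{Gorham2017} require the score of $\pi$. \citet{Kang2024} filled this gap with diagnostics that approximate derivatives of $\log c(\theta)$ by simulating from the model. Their approximate curvature diagnostic (ACD) checks the second Bartlett identity and has been taken up in later work \citep{Duenas2026,Haran2026}. Its justification, Theorems 1 and 2 of \citet{Kang2024}, requires the number $N$ of simulations per sample point to diverge. Since simulation is the expensive step, one would like to know how few simulations suffice and how best to use them.

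In this article we answer both questions with a procedure that we call swap averaging. It is exactly unbiased, and for each fixed $N$ it attains the information bound of the simulation experiment (Theorems~\ref{thm:swap} and~\ref{thm:lower}). Applied to the covariance matrices of \citet{Kang2024}, it reduces the simulation terms in their two theorems by a factor of $\sqrt n$ with the optimal constant in the first case, and by more than $\sqrt n$ in the second (Theorem~\ref{thm:cov}). It also yields a diagnostic that is correctly calibrated with $N=2$ (Theorem~\ref{thm:scd}).

Section~\ref{sec:cd} recalls the curvature diagnostics and their theory. Section~\ref{sec:need} explains what existing approximations leave open. Section~\ref{sec:swap} introduces swap averaging and states our main results, and Section~\ref{sec:scd} develops the new diagnostic. Section~\ref{sec:comp} compares the methods in a model where the constants can be computed. We close with a discussion in Section~\ref{sec:disc}. All proofs are in the appendices.

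\section{Curvature Diagnostics for Models with Intractable Normalizing Functions}
\label{sec:cd}

Let $\Theta\subseteq\mathbb R^p$ be open, and let $f(\cdot\mid\theta)$ be a density with respect to a $\sigma$-finite measure $\mu$. We write $\E_\theta$, $\var_\theta$, and $\cov_\theta$ for moments over independent $Y,Y_1,Y_2,\ldots\sim f(\cdot\mid\theta)$. Put
\[
v(\theta,y)=\nabla_\theta\log\frac{p(\theta)h(x\mid\theta)}{h(y\mid\theta)},\qquad
W(\theta,y)=\|v(\theta,y)\|_{\max}^2+\|\nabla_\theta v(\theta,y)\|_{\max}.
\]

\begin{assumption}\label{ass:smooth}
The functions $p(\theta)$ and $h(y\mid\theta)$ are positive and twice continuously differentiable in $\theta$, and $\int\sup_{\theta\in S}[h(y\mid\theta)\{1+W(\theta,y)\}]\,\mu(dy)<\infty$ for every compact $S\subset\Theta$.
\end{assumption}

\begin{assumption}\label{ass:bounded}
There is a constant $K$ with $W(\theta,y)\le K$ for all $\theta$ and $y$.
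\end{assumption}

The integrability condition permits differentiation under the integral sign. It holds for regular exponential families and also follows from Assumption~\ref{ass:bounded}. The latter is implied by the boundedness assumptions of \citet{Kang2024}, and only some of our results use it.

The score and Hessian of $\log\pi$ are
\begin{equation}\label{eq:uH}
u(\theta)=\E_\theta v,\qquad H(\theta)=\E_\theta\nabla v-\cov_\theta(v).
\end{equation}
Let $d(\theta)=\vech(uu^\top+H)\in\mathbb R^r$, where $r=p(p+1)/2$. Bartlett's second identity says that $\E_\pi d=0$. Divide a sample $\theta_1,\dots,\theta_n$ into $a\ge2$ consecutive batches of size $b$. Let $\bar d^{\,j}$ be the mean of $d(\theta_i)$ over batch $j$, let $d_n$ be the overall mean, and set
\[
V_n=\frac1n\sum_{i=1}^n d(\theta_i)d(\theta_i)^\top,\qquad
\Sigma_n=\frac b{a-1}\sum_{j=1}^a(\bar d^{\,j}-d_n)(\bar d^{\,j}-d_n)^\top .
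\]
These estimate $V=\E_\pi(dd^\top)$ and the asymptotic covariance matrix $\Sigma$ of $\sqrt n\,d_n$. The curvature diagnostic (CD) is $nd_n^\top\Sigma_n^{-1}d_n$, with $V_n$ in place of $\Sigma_n$ for independent samples. If
\begin{equation}\label{eq:oracle}
\sqrt n\,d_n\stackrel d\to \mathrm N(\delta,\Sigma),\qquad \Sigma_n\stackrel P\to\Sigma,\qquad \Sigma\text{ is positive definite},
\end{equation}
then the CD converges to the noncentral law $\chi^2(r;\delta^\top\Sigma^{-1}\delta)$. A correct sampler corresponds to $\delta=0$, and a bias of order $n^{-1/2}$ in $d_n$ corresponds to $\delta\ne0$.

The ACD replaces the expectations in \eqref{eq:uH} by averages over $N$ auxiliary variables, which gives $\hat d_{n,N}$, $\hat V_{n,N}$, and $\hat\Sigma_{n,N}$. For independent samples and polynomially ergodic chains, respectively, Theorems 1 and 2 of \citet{Kang2024} state that
\begin{align}
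\|\hat V_{n,N}-V\|_{\max}&\le O(n^{-1/2})+O(N^{-1/2}),\label{eq:old1}\\
\|\hat\Sigma_{n,N}-\Sigma\|_{\max}&\le O[\{(\log n)/b\}^{1/2}n^{1/2-\lambda}]+O\{(b/N)^{1/2}\},\label{eq:old2}
\end{align}
where $\lambda>0$ and it is assumed that $b/N\to0$. The first term in each line is their bound on the error of $V_n$ or $\Sigma_n$, an error that would remain if $c(\theta)$ were known. The second term is the price of intractability, and it is our subject.

\section{The Need for Better Approximations}
\label{sec:need}

The condition $b/N\to0$ makes the covariance estimate consistent, but it does not make the chi-squared threshold correct. Let $\iota=\vech\E_\pi\{\cov_\theta(v)\}$ be the posterior mean of the Fisher information.

\begin{proposition}\label{prop:acd}
Consider a $\pi$-invariant Harris ergodic chain that satisfies \eqref{eq:oracle} with $\delta=0$, and generate $N$ independent auxiliary variables at each sample point. Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:bounded} hold, $\iota\neq0$, $b/N\to0$, and $\sqrt n/N\to\kappa$. Then the ACD converges in distribution to $\chi^2(r;4\kappa^2\iota^\top\Sigma^{-1}\iota)$ if $\kappa<\infty$, and it diverges in probability if $\kappa=\infty$.
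\end{proposition}

Appendix~\ref{app:acd} contains the proof. In this form the ACD needs $nN\gg n^{3/2}$ simulations.

The bias alone can be removed by known means. \citet{Rainforth2018} showed that a smooth nested expectation has plug-in error of order $n^{-1/2}+N^{-1}$, and that a polynomial one can be estimated without bias for fixed $N$ by multiplying independent copies. Their results already improve the rate in \eqref{eq:old1}. However, each auxiliary variable then informs only the point at which it was drawn, and Section~\ref{sec:comp} shows that much of the diagnostic's efficiency can be lost.

Importance sampling, which \citet{Kang2024} use in their computations, shares simulations between points but is biased when the weights are self-normalized. Efficient sharing is well understood for a fixed number of unnormalized densities with many draws from each \citep{Gill1988,Kong2003,Shirts2008}, and \citet{Micaletto2026} gives finite-sample bounds. Our problem has a growing number of densities and as few as two draws from each.

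Swapping states between distributions goes back to parallel tempering \citep{Geyer1991} and also underlies the pairwise sampler of \citet{Berrett2020}. \citet{Dupuis2018} obtain unbiased rare-event estimators by averaging over all permutations. The limit theorem closest to ours is that of \citet{Harchaoui2024}, who study the average over all $n!$ matchings of two independent samples. They treat statistics of degree one under square-integrability and spectral gap conditions. We treat statistics of any degree and dependent samples, without those conditions, and use only slightly more than $nN$ swaps.

\section{Swap Averaging}
\label{sec:swap}

\subsection{A General Purpose Swap Average}

A \emph{kernel} of degree $m$ is a measurable real function $t(\theta;y_1,\dots,y_m)$ that is symmetric in $y_1,\dots,y_m$. Our aim is to approximate
\[
\tau_n=\frac1n\sum_{i=1}^n\tau(\theta_i),\qquad \tau(\theta)=\E_\theta\, t(\theta;Y_1,\dots,Y_m).
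\]
For $N\ge m$, let $U(\theta;y_1,\dots,y_N)$ be the $U$-statistic that averages $t$ over all subsets of size $m$. Vector and matrix kernels are handled entry by entry, using the same swaps.

\begin{definition}[Swap Average]
Divide the sample into consecutive pools of equal size $s$, and choose an integer $L\ge1$. Do the following independently in each pool.
\begin{enumerate}
\item Fill an $s\times N$ array with independent variables $y_{il}\sim f(\cdot\mid\theta_i)$.
\item Make $T=LsN$ moves. In each move, choose two cells $(i,l)$ and $(i',l')$ independently and uniformly, and swap their contents with probability
\[
\min\left\{1,\frac{h(y_{i'l'}\mid\theta_i)\,h(y_{il}\mid\theta_{i'})}{h(y_{il}\mid\theta_i)\,h(y_{i'l'}\mid\theta_{i'})}\right\}.
\]
\item Let $\tilde\tau^{(i)}$ be the average of $U(\theta_i;y_{i1},\dots,y_{iN})$ over the arrays after $0,\dots,T-1$ moves.
\end{enumerate}
The swap average is $\tilde\tau_{n,N}=n^{-1}\sum_i\tilde\tau^{(i)}$.
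\end{definition}

The moves need neither $c(\theta)$ nor further simulation from the model. We first consider a deterministic sample, which may change with $n$.

\begin{assumption}\label{ass:sample}
As $n\to\infty$, we have $s\to\infty$ and $L\to\infty$. There is a probability measure $Q$ on $\Theta$ such that the Prokhorov distance between $Q$ and the empirical distribution of a pool, averaged over the pools, tends to zero.
\end{assumption}

We call $t$ \emph{admissible} if $n^{-1}\sum_i\E_{\theta_i}|t|^3$ is bounded by a constant and $t$ is continuous in $\theta$ at every point outside a fixed $Q$-null set. Let
\[
\varphi(\theta,y)=m\{\E_\theta\, t(\theta;y,Y_2,\dots,Y_m)-\tau(\theta)\},\qquad
\Lambda(g)=\int\E_\theta\{\varphi(\theta,Y)g(Y)\}\,Q(d\theta).
\]
With $g$ ranging over bounded measurable functions of $y$, define
\begin{equation}\label{eq:gamma}
\gamma(t)=\sup_g\Big\{2\Lambda(g)-\int\var_\theta(g)\,Q(d\theta)\Big\},\qquad
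\gamma_*(t)=\sup_g\Big\{2\Lambda(g)-\sup_{\theta}\var_\theta(g)\Big\}.
\end{equation}

To compare methods we adopt the model of \citet{Kong2003}. An estimator may evaluate $p$, $h$, and $t$ freely, and it may be biased or randomized, but it learns about $\mu$ only by simulation. The sample is held fixed, because a diagnostic cannot presume that it came from the posterior. Let $\mathcal M_\eta=\{\mu':e^{-\eta}\le d\mu'/d\mu\le e^\eta\}$, and let $\tau_n(\mu')$ be the value of $\tau_n$ when $\mu'$ replaces $\mu$. The \emph{local risk} of estimators $\check\tau_n$ that use $B_n$ simulations is
\[
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mu'\in\mathcal M_\eta}B_n\,\E_{\mu'}\{\check\tau_n-\tau_n(\mu')\}^2 .
\]

\begin{theorem}\label{thm:swap}
Consider an admissible kernel of degree $m$ and any sequence $N=N_n\ge m$, which may be constant. If Assumptions~\ref{ass:smooth} and~\ref{ass:sample} hold, then $\E\tilde\tau_{n,N}=\tau_n$,
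\[
nN\var(\tilde\tau_{n,N})\to\gamma(t),\qquad \sqrt{nN}\,(\tilde\tau_{n,N}-\tau_n)\stackrel d\to\mathrm N\{0,\gamma(t)\},
\]
and the local risk of $\tilde\tau_{n,N}$ is $\gamma(t)<\infty$.
\end{theorem}

Appendix~\ref{app:swap} contains the proof. The number $L$ of sweeps may grow arbitrarily slowly, so the swap chain need not have mixed. The next theorem shows that the constant is optimal.

\begin{theorem}\label{thm:lower}
Consider an admissible kernel and a sample whose empirical distribution converges weakly to $Q$. Suppose that Assumption~\ref{ass:smooth} holds.
\begin{enumerate}
\item[(i)] Every estimator based on $N$ simulations at each sample point has local risk at least $\gamma(t)$.
\item[(ii)] Every estimator based on $B_n\to\infty$ simulations at arbitrary, adaptively chosen parameter values has local risk at least $\gamma_*(t)$. Moreover, $\gamma_*(t)>0$ whenever $\gamma(t)>0$.
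\item[(iii)] Suppose that $Q$ has support $\Theta$. For every $\epsilon>0$ there is a bounded function $k:\Theta\to\{1,2,\dots\}$ with the following property. Listing each $\theta_i$ $k(\theta_i)$ times, swapping in a single pool with $L\to\infty$, and averaging over the copies of each point gives local risk at most $\gamma_*(t)+\epsilon$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Part (ii) covers importance sampling from any set of particles. Together with part (iii), it identifies $\gamma_*(t)$ as the exact optimal constant over all simulation strategies.

For a random sample we require the convergence in Assumption~\ref{ass:sample} to hold in probability, and the third moment bound to hold with probability tending to one. Every subsequence then has a further subsequence along which the deterministic conditions hold almost surely. Hence the variance and normal limits in Theorem~\ref{thm:swap} hold conditionally on the sample, in probability.

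A Harris ergodic chain with stationary distribution $Q$ satisfies Assumption~\ref{ass:sample} from any starting point whenever $s,L\to\infty$. For the first pool this is the ergodic theorem. From the second pool onward, the law of the chain is within $o(1)$ of the stationary law in total variation. We do not require $Q=\pi$, so asymptotically inexact samplers are included.

\subsection{Covariance Approximations for Intractable Normalizing Function Problems}

Write $v_l=v(\theta,y_l)$ and define
\[
t_d(\theta;y_1,y_2)=\vech\Big\{v_1v_2^\top+v_2v_1^\top+\frac12\sum_{l=1}^2(\nabla v_l-v_lv_l^\top)\Big\}.
\]
By \eqref{eq:uH}, $\E_\theta t_d=d(\theta)$. Let $t_V$ be the average of $t_d(\theta;y_1,y_2)t_d(\theta;y_3,y_4)^\top$ over permutations of $y_1,\dots,y_4$, so that $\E_\theta t_V=d(\theta)d(\theta)^\top$. We have $\|t_d\|_{\max}\le\frac32\{W(\theta,y_1)+W(\theta,y_2)\}$. Both kernels are therefore admissible under Assumption~\ref{ass:bounded}, and also for any Harris ergodic chain with $\int\E_\theta W^6\,dQ<\infty$.

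\begin{definition}[Swapped Covariance Approximations]
Let $N\ge4$ and use a single pool. Define $\tilde V_{n,N}$ as the swap average of $t_V$. Next, make two independent runs with kernel $t_d$ and $\lfloor N/2\rfloor$ auxiliary variables per point. Denote their batch means by $\tilde d^{\,j}$ and $\tilde d'^{\,j}$, and their overall means by $\tilde d$ and $\tilde d'$. Define $\tilde\Sigma_{n,N}$ as the symmetric part of
\[
\frac b{a-1}\sum_{j=1}^a(\tilde d^{\,j}-\tilde d)(\tilde d'^{\,j}-\tilde d')^\top .
\]
\end{definition}

Each approximation uses at most $nN$ simulations. Recall that a Harris ergodic chain is polynomially ergodic of order $\varrho$ if its $k$-step law from $\theta$ is within $M_0(\theta)k^{-\varrho}$ of $Q$ in total variation, where $\int M_0\,dQ<\infty$.

\begin{theorem}\label{thm:cov}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:bounded} hold, and let $N=N_n\ge4$ be arbitrary.
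\begin{enumerate}
\item[(i)] Given any sample, $\tilde V_{n,N}$ and $\tilde\Sigma_{n,N}$ are unbiased for $V_n$ and $\Sigma_n$. For $\ell>0$ put $\varepsilon=\{b\ell/(nN)\}^{1/2}$. With probability at least $1-6r^2e^{-\ell}$,
\begin{align*}
\|\tilde V_{n,N}-V_n\|_{\max}&\le36K^2\{\ell/(nN)\}^{1/2},\\
\|\tilde\Sigma_{n,N}-\Sigma_n\|_{\max}&\le24K\varepsilon\,\big(\|\Sigma_n\|_{\max}^{1/2}+5K+24K\varepsilon\big).
\end{align*}
\item[(ii)] Consider an i.i.d.\ sample, or a polynomially ergodic chain of order $\varrho>1$ with any initial distribution, and let $L\to\infty$. Each entry of $\sqrt{nN}(\tilde V_{n,N}-V_n)$ converges in distribution to $\mathrm N\{0,\gamma(t)\}$, where $t$ is the corresponding entry of $t_V$ and $\gamma(t)$ is the lower bound in Theorem~\ref{thm:lower}(i). If also $a,b\to\infty$, then
\[
\|\tilde\Sigma_{n,N}-\Sigma_n\|_{\max}=o_P\big[\{b/(nN)\}^{1/2}\big].
\]
\end{enumerate}
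\end{theorem}

Appendix~\ref{app:cov} contains the proof. To compare with \eqref{eq:old1} and \eqref{eq:old2}, take $\ell=2\log n$ and suppose that $\Sigma_n$ and $b(\log n)/(nN)$ stay bounded. By the Borel--Cantelli lemma, both simulation terms are then multiplied by $\{(\log n)/n\}^{1/2}$ almost surely, and the condition $b/N\to0$ is not needed.

Part (i) rests on the classical idea of independent copies and would hold without any swaps. The swaps are responsible for part (ii). The batch means estimator itself fluctuates on the scale $(b/n)^{1/2}$ \citep{Flegal2010}. Thus, with only four simulations per point, $(n/b)^{1/2}(\tilde\Sigma_{n,N}-\Sigma)$ inherits any limit law that $(n/b)^{1/2}(\Sigma_n-\Sigma)$ has.

Perfect sampling is not essential. Suppose that the auxiliary variables are generated independently, each with total variation error at most $\epsilon_n$. The output can then be coupled with the exact output except on an event of probability $nN\epsilon_n$. This amount is added to the failure probability in part (i), and all our limits in probability or in distribution persist if $nN\epsilon_n\to0$. For an inner chain that converges geometrically, uniformly in $\theta$, this takes $O\{\log(nN)\}$ steps per variable.

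\section{A Swapped Curvature Diagnostic}
\label{sec:scd}

When $N$ is fixed, the simulation error in the approximation of $d_n$ has the same order as $d_n$ itself, so the diagnostic must account for it. Using the batches as pools does this automatically, and it allows the batches to be processed in parallel.

\begin{definition}[Swapped Curvature Diagnostic (SCD)]
Let $N\ge2$ and compute the swap average of $t_d$ with $s=b$. Denote its batch means by $\tilde d^{\,j}$ and its overall mean by $\tilde d_{n,N}$. The SCD is $n\,\tilde d_{n,N}^\top\tilde\Omega_{n,N}^{-1}\tilde d_{n,N}$, where
\[
\tilde\Omega_{n,N}=\frac b{a-1}\sum_{j=1}^a(\tilde d^{\,j}-\tilde d_{n,N})(\tilde d^{\,j}-\tilde d_{n,N})^\top .
\]
\end{definition}

By \eqref{eq:proj} below, there is a positive semidefinite matrix $\Gamma$ such that $\lambda^\top\Gamma\lambda=\gamma(\lambda^\top t_d)$ for all $\lambda\in\mathbb R^r$.

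\begin{theorem}\label{thm:scd}
Consider a sample that satisfies \eqref{eq:oracle} and for which $t_d$ is admissible. Let $N\ge2$ be fixed and $a\to\infty$. If Assumptions~\ref{ass:smooth} and~\ref{ass:sample} hold with $s=b$, then $\tilde\Omega_{n,N}\to\Sigma+\Gamma/N$ in probability, and the SCD converges in distribution to
\[
\chi^2\{r;\ \delta^\top(\Sigma+\Gamma/N)^{-1}\delta\}.
\]
\end{theorem}

Appendix~\ref{app:scd} contains the proof. For a correct sampler, the usual $\chi^2(r)$ threshold is therefore asymptotically exact with $2n$ simulations.

The matrix $\Gamma$ has a simple description. Let $\vartheta_0\sim\pi$. Given $\vartheta_k$, draw $Y\sim f(\cdot\mid\vartheta_k)$, and then draw $\vartheta_{k+1}$ from the density proportional to $\pi(\theta)f(Y\mid\theta)$.

\begin{proposition}\label{prop:gamma}
If Assumption~\ref{ass:smooth} holds, $\Theta=\mathbb R^p$, $Q=\pi$, and $\E_\pi\E_\theta W^2<\infty$, then
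\[
\Gamma=\sum_{k=1}^\infty\E\{d(\vartheta_0)d(\vartheta_k)^\top\}.
\]
\end{proposition}

Appendix~\ref{app:gamma} contains the proof. This chain only describes the constant and is never simulated.

\section{Comparison of Diagnostics}
\label{sec:comp}

We compare the methods for the model $\mathrm N(\theta,I_p)$ with a flat prior, taking $x=0$ without loss of generality. Here $\pi=\mathrm N(0,I_p)$, $v=-y$, and $d(\theta)=\vech(\theta\theta^\top-I_p)$. Since $\vartheta_1\mid\vartheta_0\sim\mathrm N(\vartheta_0/2,3I_p/4)$, we have $\E\{d(\vartheta_1)\mid\vartheta_0\}=d(\vartheta_0)/4$. Proposition~\ref{prop:gamma} gives $\Gamma=V/3$ in every dimension.

For the unbiased approximation without swaps, write $y_l=\theta+Z_l$. The linear Hoeffding component of $t_d$ is $\varphi=\vech(\theta Z^\top+Z\theta^\top-ZZ^\top+I_p)$, with covariance $3V$. The quadratic component is $\vech(Z_1Z_2^\top+Z_2Z_1^\top)$, with covariance $2V$. Simulation therefore adds
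\[
\Big\{\frac3N+\frac4{N(N-1)}\Big\}V\quad\text{without swaps},\qquad\frac1{3N}V\quad\text{with swaps}.
\]
Swapping reduces this term by a factor of 21 when $N=2$, and by more than 9 for every $N$. Table~\ref{tab:eff} gives the resulting efficiencies. For fixed $N$ the plug-in approximation of $d_n$ has a bias that does not vanish, so the ACD is omitted.

\begin{table}[h]
\centering
\caption{Limiting noncentrality relative to the exact CD, for independent samples in the normal model. The entries are computed from the formulas in the text.}
\label{tab:eff}
\begin{tabular}{lccc}
\toprule
Method & $N=2$ & $N=4$ & $N=10$\\
\midrule
Unbiased, without swaps & 0.22 & 0.48 & 0.74\\
SCD & 0.86 & 0.92 & 0.97\\
\bottomrule
\end{tabular}
\end{table}

The gain available from simulating at other parameter values is limited. For the first diagonal entry of $t_d$ we have $\gamma=2/3$. Let $g(y)$ be the absolute value of the first coordinate of $y$. Then $\var_\theta(g)\le1$ and $\Lambda(g)=\E\{(Z^2-1)|Z|\}/\sqrt2>0.564$ for a standard normal $Z$. Truncating and rescaling $g$ in \eqref{eq:gamma} gives $\gamma_*>0.318$. No adaptive strategy can therefore reduce the local risk for this entry by a factor of more than 2.1.

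\section{Discussion}
\label{sec:disc}

We have shown that a fixed number of auxiliary simulations per sample point suffices for curvature diagnostics, and that swap averaging uses these simulations optimally. Four per point reproduce the exact batch means estimator to first order, and two per point give a calibrated diagnostic.

The results have several limits. We assume continuous second derivatives, and auxiliary variables that are independent and either exact or accurate in total variation. Successive states of one short inner chain are not covered. The efficiency statements are asymptotic for fixed $p$ and give no rate in $s$ or $L$. The lower bounds concern methods that access $\mu$ through simulation, and the allocation in Theorem~\ref{thm:lower}(iii) depends on the model. Finally, like the CD, the SCD only tests the Bartlett identity. Finite-sample guidance for choosing $L$ would be a useful next step.

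\appendix

\section{Proof of Proposition~\ref{prop:acd}}
\label{app:acd}

Let $U_i$ be the $U$-statistic of $t_d$ at $\theta_i$. Let $\bar v_i$ and $S_i$ be the sample mean and the unbiased sample covariance matrix of $v_{il}=v(\theta_i,y_{il})$. The average of $v_{il}v_{il'}^\top$ over $l\ne l'$ is $\bar v_i\bar v_i^\top-S_i/N$. The plug-in approximation of $d(\theta_i)$ is therefore
\[
\vech\Big\{2\bar v_i\bar v_i^\top+\frac1N\sum_l(\nabla v_{il}-v_{il}v_{il}^\top)\Big\}=U_i+\frac2N\vech S_i .
\]
Given the sample, the variables $U_i-d(\theta_i)$ are independent and centered with variance $O(1/N)$, and the $S_i$ are independent and bounded with means $\cov_{\theta_i}(v)$. By the ergodic theorem,
\[
\sqrt n(\hat d_{n,N}-d_n)=O_P(N^{-1/2})+(2\sqrt n/N)\{\iota+o_P(1)\}.
\]
Each plug-in error has second moment $O(1/N)$, so the batch means matrix of these errors has expected trace $O(b/N)\to0$. The Cauchy--Schwarz inequality gives $\hat\Sigma_{n,N}-\Sigma_n\to0$ in probability. Both conclusions now follow from \eqref{eq:oracle} and Slutsky's theorem. \qed

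\section{Proof of Theorem~\ref{thm:swap}}
\label{app:swap}

We split the statistic into a part that swaps conserve and a part that is nearly in the range of the generator of the swap chain. Time averaging removes the second part. This use of the generator follows \citet{Kipnis1986}, and the operator $A$ below is an analogue of the linearized collision operator for the particle model of \citet{Kac1956}. From Assumption~\ref{ass:smooth} we use only that $h$ is positive and that $h$ and $c$ are continuous in $\theta$.

\subsection{Preliminaries}

Consider one pool, with rows $z_i=(\theta_i,y_{i1},\dots,y_{iN})$ for $i=1,\dots,s$. Let $Z^k$ be the array after $k$ moves, let $P$ be the transition operator, and put $\Av F=T^{-1}\sum_{k=0}^{T-1}F(Z^k)$. Each move is a Metropolis step with a symmetric proposal for the density $\prod_{i,l}f(y_{il}\mid\theta_i)$, so the chain is stationary and reversible. It has the following properties.
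\begin{enumerate}
\item[(P1)] $\E\Av F=\E F$, and $\E\Phi(\Av F)\le\E\Phi(F)$ for convex $\Phi$. In particular, $\sd(\Av F)\le\sd(F)$.
\item[(P2)] If $F=\sum_{i,l}g(y_{il})$, then $\Av F=F(Z^0)$.
\item[(P3)] If $F=\sum_i\psi(z_i)$ with $|\psi|\le C$, then $\sqrt s\,\sd\{\Av(I-P)F\}\le2C/L+4C/\sqrt L$.
\end{enumerate}
Property (P1) follows from stationarity and Jensen's inequality, and it gives unbiasedness. Property (P2) holds because swaps only permute the cells. For (P3), write
\[
T\Av(I-P)F=F(Z^0)-F(Z^T)+\sum_{k=0}^{T-1}\{F(Z^{k+1})-PF(Z^k)\}.
\]
We have $\sd(F)\le C\sqrt s$. The last sum is a martingale whose increments have variance at most $16C^2$, since a move changes $F$ by at most $4C$. The claim follows from $T\ge Ls$.

By Scheff\'e's lemma, $f(\cdot\mid\theta)$ is continuous in total variation. Assumption~\ref{ass:sample} implies that the empirical distribution of the whole sample converges weakly to $Q$. Consequently,
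\begin{equation}\label{eq:lln}
\frac1n\sum_{i=1}^n\E_{\theta_i}F\to\int\E_\theta F\,dQ
\end{equation}
for every bounded $F(\theta,y_1,\dots,y_k)$ that is continuous in $\theta$ outside a fixed $Q$-null set.

Let $\nu_N$ be the law of $(\theta,Y_1,\dots,Y_N)$ when $\theta\sim Q$. Inner products and unmarked norms of functions refer to the appropriate $L^2(\nu_N)$. Write $\bar g(\theta)=\E_\theta g$. Let $\cT$ be the closure in $L^2(\nu_1)$ of $\{g-\bar g:g\text{ bounded}\}$, and let $\Pi$ be the orthogonal projection onto $\cT$. Then
\begin{equation}\label{eq:proj}
\gamma(t)=\sup_{\zeta\in\cT}\{2\langle\varphi,\zeta\rangle-\|\zeta\|^2\}=\|\Pi\varphi\|^2 .
\end{equation}

We record a truncation bound, which also shows that $\varphi$ is square integrable. Let $C_0$ bound $n^{-1}\sum_i\E_{\theta_i}|t|^3$. By \eqref{eq:lln} and monotone convergence, $\int\E_\theta|t|^3dQ\le C_0$. Let $t_M$ be $t$ clipped to $[-M,M]$, so that $(t-t_M)^2\le|t|^3/M$. Let $e_j(t)$ be the mean of $\tilde\tau^{(i)}-\tau(\theta_i)$ over pool $j$. It is linear in $t$. Using (P1) and the bound $\var_\theta U\le(m/N)\var_\theta t$ \citep{Hoeffding1948}, we get
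\begin{equation}\label{eq:trunc}
\frac sn\sum_j sN\,\E\{e_j(t-t_M)^2\}\le\frac{mC_0}M,\qquad\|\varphi_t-\varphi_{t_M}\|^2\le\frac{m^2C_0}M .
\end{equation}

\subsection{The functions conserved by swaps}

Fix $N$. Let $\mathcal H$ be the space of $\psi\in L^2(\nu_N)$ that are symmetric in $y_1,\dots,y_N$ and satisfy $\E_\theta\psi=0$. Let $P_2$ be the move on two rows that chooses one cell uniformly from each and applies the swap rule. Define
\[
\psi^\oplus(z,z')=\psi(z)+\psi(z'),\qquad w=(I-P_2)\psi^\oplus,\qquad A\psi(z)=\int w(z,z')\,\nu_N(dz').
\]
The function $w$ is symmetric in its two arguments and has mean zero given $(\theta,\theta')$. Hence $A$ is a bounded operator on $\mathcal H$. Since $P_2$ is reversible for $\nu_N\otimes\nu_N$, the identity
$\langle\psi_1,A\psi_2\rangle=\frac12\langle\psi_1^\oplus,(I-P_2)\psi_2^\oplus\rangle$
shows that $A$ is self-adjoint.

\begin{lemma}\label{lem:null}
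The null space of $A$ is $\{\sum_l\zeta(\theta,y_l):\zeta\in\cT\}$. Every $\zeta\in\cT$ equals $g-\bar g$ for some measurable $g$, and the clipped functions $g_M$ satisfy $\var_\theta g_M\le\var_\theta g$ and $g_M-\bar g_M\to\zeta$.
\end{lemma}

\begin{proof}
If $\psi=\sum_l\{g(y_l)-\bar g(\theta)\}$ with $g$ bounded, then swaps conserve $\psi^\oplus$, so $A\psi=0$. By continuity, the null space contains the stated set.

Conversely, suppose $A\psi=0$. The mean squared change of $\psi^\oplus$ in one stationary step of $P_2$ is $4\langle\psi,A\psi\rangle=0$. Every proposal is accepted with positive probability. Therefore, writing $y_-=(y_2,\dots,y_N)$,
\[
\psi(\theta,y_1,y_-)+\psi(\theta',y_1',y_-')=\psi(\theta,y_1',y_-)+\psi(\theta',y_1,y_-')
\]
for almost all $(z,z')$. Fix a $z'$ for which this holds for almost all $z$, and put $g(y)=\psi(\theta',y,y_-')$. Then $\chi=\psi-\sum_lg(y_l)$ agrees almost everywhere with a function that does not involve $y_1$. By symmetry the same is true for each $y_l$.

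Because $h>0$, the measure $\nu_N$ has the same null sets as the product measure $Q\otimes f(\cdot\mid\theta_0)^{\otimes N}$, for any fixed $\theta_0$. Integrating out any one $y_l$ under this product measure leaves $\arctan\chi$ unchanged. Integrating out all of them shows that $\chi$ is a function of $\theta$ alone. Since $\psi\in\mathcal H$, Fubini's theorem gives $\E_\theta g^2<\infty$ for almost all $\theta$. It follows that $\chi=-N\bar g$ and $N\int\var_\theta g\,dQ=\|\psi\|^2<\infty$.

Both $g_M$ and $g-g_M$ are 1-Lipschitz functions of $g$, so their variances are at most $\var_\theta g$. Dominated convergence gives $\int\var_\theta(g-g_M)\,dQ\to0$, and hence $g-\bar g\in\cT$. This proves the first assertion. The same argument with $N=1$, applied to $\psi=\zeta$, proves the second.
\end{proof}

\subsection{Approximation by a conserved sum}

For bounded $g$, let $\xi_j=(sN)^{-1/2}\sum_{i,l}\{g(y_{il})-\bar g(\theta_i)\}$, where the sum is over pool $j$.

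\begin{lemma}\label{lem:approx}
Let $N$ be fixed. For every $\epsilon>0$ there is a bounded $g$ such that $\|g-\bar g-\Pi\varphi\|\le\epsilon$ and
\[
\limsup_{n\to\infty}\ \frac sn\sum_j\E(\sqrt{sN}\,e_j-\xi_j)^2\le\epsilon^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:trunc} we may assume that $t$ is bounded. For $\zeta\in\cT$, conditional independence of the $Y_l$ gives
\[
\Big\langle U-\tau,\sum_l\zeta(\theta,y_l)\Big\rangle=\langle\varphi,\zeta\rangle=\Big\langle\frac1N\sum_l\Pi\varphi(\theta,y_l),\sum_l\zeta(\theta,y_l)\Big\rangle .
\]
By Lemma~\ref{lem:null}, $U-\tau-N^{-1}\sum_l\Pi\varphi(\theta,y_l)$ is orthogonal to the null space of $A$. It thus lies in the closure of the range of $A$.

Bounded functions that are continuous in $\theta$ are dense in $L^2(\nu_N)$, since they include the products of a bounded continuous function of $\theta$ and a bounded function of $(y_1,\dots,y_N)$. Symmetrizing and centering preserve boundedness and continuity. We can therefore choose a bounded $g$, and a bounded symmetric $\psi$ that is continuous and centered at every $\theta$, such that $\|g-\bar g-\Pi\varphi\|\le\epsilon$ and
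\[
R=U-\tau-\frac1N\sum_l\{g(y_l)-\bar g\}-A\psi\quad\text{satisfies}\quad N\|R\|^2\le\epsilon^2 .
\]
The function $R$ is bounded, centered at every $\theta$, and continuous in $\theta$ outside a $Q$-null set.

In pool $j$ let $F=\sum_i\psi(z_i)$. A swap within a row does not change $F$, so $(I-P)F=2s^{-2}\sum_{i<i'}w(z_i,z_{i'})$. This gives the pointwise identity
\begin{equation}\label{eq:decomp}
\frac1{\sqrt s}\sum_i\{U(z_i)-\tau(\theta_i)\}=\frac{\xi_j}{\sqrt N}+\frac1{\sqrt s}\sum_iR(z_i)+\frac{\sqrt s}2(I-P)F-D_j,
\end{equation}
where
\[
D_j=s^{-3/2}\sum_{i<i'}w(z_i,z_{i'})-s^{-1/2}\sum_iA\psi(z_i).
\]
Every term has mean zero. Apply $\Av$ to both sides. The left side becomes $\sqrt s\,e_j$, and $\xi_j$ is unchanged by (P2). By (P1) and \eqref{eq:lln}, the variance of the second term, averaged over pools, is at most $\|R\|^2+o(1)$. The third term has variance $O(1/L)$ by (P3). By (P1) and Minkowski's inequality, it remains to show that the average of $\var D_j$ tends to zero.

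Let $\bar w(z,\theta')=\E_{\theta'}w(z,z')$, which is centered in $z$. The variables
\[
w(z_i,z_{i'})-\bar w(z_i,\theta_{i'})-\bar w(z_{i'},\theta_i),\qquad i<i',
\]
are bounded and have mean zero given either row. They are therefore uncorrelated and contribute $O(s^{-1/2})$ to $\sd(D_j)$. Adding the terms $s^{-3/2}\bar w(z_i,\theta_i)$ also costs $O(s^{-1/2})$. If $Q_j$ is the empirical distribution of the pool, then $D_j$ is within $O(s^{-1/2})$ in $L^2$ of
\[
s^{-1/2}\sum_i\int\bar w(z_i,\theta')\,(Q_j-Q)(d\theta').
\]
The summands are independent and centered, so this sum has variance
\[
\Delta(Q_j)=\iiint\E_\theta\{\bar w(z,\theta')\bar w(z,\theta'')\}\,Q_j(d\theta)\,(Q_j-Q)(d\theta')\,(Q_j-Q)(d\theta'').
\]
The integrand is bounded and continuous on $\Theta^3$. Indeed, $w$ is bounded and continuous in the parameters, and $f(\cdot\mid\theta)$ is continuous in total variation. Thus $\Delta$ is a bounded, weakly continuous functional with $\Delta(Q)=0$. By Assumption~\ref{ass:sample}, the average of $\Delta(Q_j)$ tends to zero.
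\end{proof}

\subsection{Completion of the proof}

By passing to subsequences, we may assume that $N$ is either constant or divergent.

Suppose that $N$ is constant. The pools are independent and their errors are centered. By Lemma~\ref{lem:approx}, $\sqrt{nN}(\tilde\tau_{n,N}-\tau_n)$ is within $\epsilon+o(1)$ in $L^2$ of $(nN)^{-1/2}\sum_{i,l}\{g(y_{il})-\bar g(\theta_i)\}$. The summands here are bounded and independent, and the variance tends to $\|g-\bar g\|^2$ by \eqref{eq:lln}. Apply the Lindeberg theorem, let $\epsilon\to0$, and use \eqref{eq:proj}. This gives both limits.

Suppose that $N\to\infty$. By \eqref{eq:trunc} we may take $t$ bounded. The Hoeffding decomposition shows that $U-\tau-N^{-1}\sum_l\varphi(\theta,y_l)$ has variance $O(N^{-2})$ uniformly in $\theta$, so its swap average is negligible by (P1). Regard the array as having $sN$ rows and one column, which changes neither the moves nor the empirical distribution of a pool. The remaining term is then the swap average of the degree-one kernel $\varphi$ with one simulation per row, and the constant case applies.

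Finally we bound the local risk. Under $\mu'\in\mathcal M_\eta$, the law of each auxiliary variable has density between $e^{-2\eta}$ and $e^{2\eta}$ relative to its law under $\mu$. Properties (P1)--(P3) still hold, so the mean squared error is a variance. The first bound in \eqref{eq:trunc} changes by a factor of at most $e^{2m\eta}$, so we may again take $t$ bounded.

For constant $N$, retain \eqref{eq:decomp} with all functions constructed under $\mu$. Each of $\xi_j$, $s^{-1/2}\sum_iR(z_i)$, and $D_j$ has the form
\[
s^{-1/2}\sum_iF_1(z_i)+s^{-3/2}\sum_{i<i'}F_2(z_i,z_{i'})
\]
with fixed bounded $F_1$ and $F_2$. Its variance is a combination of covariances between terms that share a row, and the absolute coefficients have a sum bounded in $s$. Each covariance involves at most three rows. The variance therefore changes by $O(\eta)$ under $\mu'$, uniformly over pools and $n$. It follows that
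\[
\sup_{\mu'\in\mathcal M_\eta}\sqrt{nN}\,\sd_{\mu'}(\tilde\tau_{n,N})\le\gamma(t)^{1/2}+2\epsilon+O(\eta^{1/2})+o(1).
\]
Let $n\to\infty$, then $\eta\to0$, and then $\epsilon\to0$. For divergent $N$, the linear Hoeffding component under $\mu'$ is uniformly within $O(\eta)$ of $\varphi$. By (P1) the difference contributes $O(\eta)$, and the one-column reduction applies as before. Hence the local risk is at most $\gamma(t)$, and taking $\mu'=\mu$ gives equality. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\emph{Parts (i) and (ii).} Fix a bounded $g$, and let $d\mu_\eta=e^{\eta g}d\mu$ for $|\eta|\le1$. The likelihood ratio of one simulation at $\theta$ is $e^{\eta g}/\E_\theta e^{\eta g}$. It and its first two derivatives in $\eta$ are uniformly bounded. Thus $\tau_n(\mu_\eta)$ has a second derivative that is bounded uniformly in $n$, and its first derivative at zero is
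\[
\frac1n\sum_i\E_{\theta_i}\Big[t\sum_{l=1}^m\{g(Y_l)-\bar g(\theta_i)\}\Big].
\]
By \eqref{eq:lln} and truncation, this tends to $\Lambda(g)$. Hence $\partial_\eta\tau_n(\mu_\eta)=\Lambda(g)+O(|\eta|)+o(1)$.

Let the $k$th simulation be made at $\theta'_k$, a function of the earlier simulations and an independent random seed. The likelihood ratio of the whole experiment is $\prod_k\{e^{\eta g(Y_k)}/\E_{\theta'_k}e^{\eta g}\}$. Its score is a sum of martingale differences with conditional variances $\var_{\theta'_k}(g)+O(|\eta|)$. The Fisher information therefore satisfies
\[
I_n(\eta)\le B_n\{\sigma^2(g)+O(|\eta|)+o(1)\},
\]
where $\sigma^2(g)=\int\var_\theta g\,dQ$ in part (i) and $\sigma^2(g)=\sup_\theta\var_\theta g$ in part (ii).

Give $\eta$ a smooth prior density on $[-\epsilon,\epsilon]$ that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality \citep{Gill1995}, with expectations taken also over this prior, states that
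\[
\E\{\check\tau_n-\tau_n(\mu_\eta)\}^2\ge\frac{\{\E\,\partial_\eta\tau_n(\mu_\eta)\}^2}{\E I_n(\eta)+I_0}.
\]
Multiply by $B_n$ and use $\alpha^2/\beta\ge2\alpha-\beta$ for $\beta>0$. The right side is then at least $2\Lambda(g)-\sigma^2(g)-O(\epsilon)-o(1)$. All the measures involved lie in $\mathcal M_{\epsilon\sup|g|}$. Letting $\epsilon\to0$ and taking the supremum over $g$ proves both bounds. If $\gamma(t)>0$, then $\Lambda(g)>0$ for some bounded $g$, and a small multiple of this $g$ shows that $\gamma_*(t)>0$.

\emph{Part (iii).} We use a duality of the kind familiar from optimal design \citep{Elfving1952}. Let $\mathcal W$ be the convex set of bounded continuous functions $\omega\ge0$ with $\int\omega\,dQ=1$. For $\omega\in\mathcal W$ and $\zeta\in\cT$ put
\[
G(\omega,\zeta)=2\langle\varphi,\zeta\rangle-\int(\epsilon+\omega)\,\E_\theta\zeta^2\,dQ .
\]
This is affine in $\omega$ and continuous in the supremum norm. It is concave and norm continuous in $\zeta$, hence weakly upper semicontinuous. It vanishes at $\zeta=0$ and is negative outside the weakly compact ball $\|\zeta\|\le2\|\varphi\|/\epsilon$. The minimax theorem of \citet{Sion1958}, applied on that ball, gives $\inf_\omega\sup_\zeta G=\sup_\zeta\inf_\omega G$.

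Write $\zeta=g-\bar g$ as in Lemma~\ref{lem:null}. The function $\var_\theta g_M$ is continuous and $Q$ has full support, so $\sup_\omega\int\omega\var_\theta g_M\,dQ=\sup_\theta\var_\theta g_M$. Therefore
\[
\inf_\omega G(\omega,\zeta)\le2\langle\varphi,\zeta\rangle-\sup_\theta\var_\theta g_M\le\gamma_*(t)+2\langle\varphi,\zeta-(g_M-\bar g_M)\rangle,
\]
and the last term tends to zero as $M\to\infty$. Hence some $\omega$ has $\sup_\zeta G(\omega,\zeta)\le\gamma_*(t)+\epsilon$.

Choose $\beta\ge1/\epsilon$ such that $\beta(\epsilon+\omega)$ is an integer only on a $Q$-null set. This excludes at most countably many values of $\beta$. Let $k=\lceil\beta(\epsilon+\omega)\rceil$ and $\bar k=\int k\,dQ$. Then $k$ is continuous $Q$-almost everywhere, and $k/\bar k\ge(\epsilon+\omega)/(1+2\epsilon)$. The repeated sample has size $n'$ with $n'/n\to\bar k$, and its limiting distribution is $(k/\bar k)\,dQ$. The proposed estimator is $n'/n$ times the swap average of the admissible kernel $t/k$, and it uses $n'N$ simulations. By Theorem~\ref{thm:swap} and a rescaling of $g$, its local risk is
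\[
\sup_g\Big\{2\Lambda(g)-\int\frac k{\bar k}\var_\theta g\,dQ\Big\}\le(1+2\epsilon)\sup_\zeta G(\omega,\zeta)\le(1+2\epsilon)\{\gamma_*(t)+\epsilon\}.
\]
Since $\gamma_*(t)\le\gamma(t)<\infty$ and $\epsilon$ is arbitrary, the claim follows. \qed

\section{Proof of Theorem~\ref{thm:cov}}
\label{app:cov}

\emph{Part (i).} Condition on the sample. If $|t|\le C$, then \citet[Section 5]{Hoeffding1963} gives
\[
\E_\theta e^{\lambda(U-\tau)}\le\exp\{\lambda^2C^2/(2\lfloor N/m\rfloor)\}.
\]
By (P1), the resulting bounds for weighted sums over rows also hold after swap averaging. The entries of $t_d$ and $t_V$ are bounded by $3K$ and $9K^2$, and $\lfloor N/4\rfloor\ge N/8$. Each entry of $\tilde V_{n,N}-V_n$ is thus centered and sub-Gaussian with variance factor $648K^4/(nN)$. It violates the stated bound with probability at most $2e^{-\ell}$.

Now fix an entry $(k,l)$. Define vectors in $\mathbb R^a$ by
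\[
\alpha_j=\sqrt b\,\bar d^{\,j}_k,\quad\alpha'_j=\sqrt b\,\bar d^{\,j}_l,\quad X_j=\sqrt b(\tilde d^{\,j}_k-\bar d^{\,j}_k),\quad X'_j=\sqrt b(\tilde d'^{\,j}_l-\bar d^{\,j}_l).
\]
The vectors $X$ and $X'$ are independent and centered. With $\sigma^2=72K^2/N$, we have $\E e^{q^\top X}\le e^{\sigma^2\|q\|_2^2/2}$ for all $q\in\mathbb R^a$, and likewise for $X'$. Let $J=I-a^{-1}\mathbf 1\mathbf 1^\top$. Before symmetrization, which cannot increase the max norm, the error in this entry is
\begin{equation}\label{eq:err}
\frac{\alpha^\top JX'+X^\top J\alpha'+X^\top JX'}{a-1}.
\end{equation}
This has mean zero. Put $\rho=\sigma\{\ell/(a-1)\}^{1/2}$. Both $\|J\alpha\|_2^2$ and $\|J\alpha'\|_2^2$ are at most $(a-1)\|\Sigma_n\|_{\max}$. The linear terms in \eqref{eq:err} therefore contribute at most $2\rho\|\Sigma_n\|_{\max}^{1/2}$, except with probability $2e^{-\ell}$.

For the bilinear term, let $Z$ be an independent standard normal vector. If $|\lambda|\sigma^2\le1/2$, then
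\begin{align*}
\E e^{\lambda X^\top JX'}&\le\E e^{\lambda^2\sigma^2\|JX\|_2^2/2}=\E e^{\lambda\sigma X^\top JZ}\le\E e^{\lambda^2\sigma^4\|JZ\|_2^2/2}\\
&=(1-\lambda^2\sigma^4)^{-(a-1)/2}\le e^{(a-1)\lambda^2\sigma^4}.
\end{align*}
Take $|\lambda|\sigma^2=\min[\{\ell/(a-1)\}^{1/2},1/2]$, so that the last expression is at most $e^\ell$. By Markov's inequality, $|X^\top JX'|\le2\ell/|\lambda|\le(a-1)(2\sigma\rho+4\rho^2)$, except with probability $2e^{-\ell}$. Since $\rho\le12K\varepsilon$ and $\sigma\le5K$, a union bound over the entries completes part (i).

\emph{Part (ii).} The statement about $\tilde V_{n,N}$ is Theorem~\ref{thm:swap}, applied conditionally on the sample. For $\tilde\Sigma_{n,N}$, we first show that
\begin{equation}\label{eq:contrast}
\beta_n:=\frac Na\max\big\{\var(q^\top X\mid\text{sample}):\ \|q\|_{\max}\le1,\ \mathbf 1^\top q=0\big\}\stackrel P\to0 .
\end{equation}
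The average Prokhorov distance between $Q$ and the batch empirical distributions $Q_j$ tends to zero in probability. By the subsequence principle, it suffices to treat a deterministic sample for which this average tends to zero.

Let $q$ attain the maximum. Along a further subsequence, the empirical distribution of $q_1,\dots,q_a$ converges to a law $\mathcal L$ on $[-1,1]$ with mean zero. Attach the mark $q_j$ to every point in batch $j$, and regard $\Theta\times\mathbb R$ as the parameter space of a model that ignores the mark. For bounded continuous $F_1$ and $F_2$,
\[
\frac1a\sum_jF_2(q_j)\int F_1\,dQ_j\to\int F_2\,d\mathcal L\int F_1\,dQ,
\]
so the marked sample has limiting distribution $Q\otimes\mathcal L$. Consider the admissible kernel given by the mark times the $k$th entry of $t_d$. Since $\mathcal L$ has mean zero, this kernel has $\Lambda(g)=0$ for all $g$, and so $\gamma=0$. The error of its swap average is $q^\top X/(a\sqrt b)$. Theorem~\ref{thm:swap} with one pool now gives \eqref{eq:contrast}. The same holds for $X'$, and we let $\beta_n$ denote the larger of the two quantities.

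Let $q$ have independent random signs as entries. Then $Jq$ sums to zero and $\|Jq\|_{\max}\le2$. Hence, conditionally on the sample,
\[
\E(X^\top JX')^2\le\sigma^2\E\|JX\|_2^2=\sigma^2\E\{(Jq)^\top X\}^2\le4\sigma^2\beta_n\,a/N=o_P(a/N).
\]

For the linear terms, $J\mathbf 1=0$ lets us redefine $\alpha_j=\sqrt b(\bar d^{\,j}_k-\E_Qd_k)$. Splitting $\alpha$ according to whether $|\alpha_j|\le M$ gives
\begin{equation}\label{eq:linear}
\frac Na\var(\alpha^\top JX'\mid\text{sample})\le8M^2\beta_n+\frac{144K^2}a\sum_j\alpha_j^2\,\mathbf 1\{|\alpha_j|>M\}.
\end{equation}
A bounded function of a polynomially ergodic chain of order greater than one has summable stationary autocovariances. From any initial distribution it satisfies the central limit theorem, with variance equal to their sum over all lags \citep[Corollary 2]{Jones2004}. Under stationarity, $\alpha_1$ thus converges in distribution together with its second moment, so $\alpha_1^2$ is uniformly integrable over $b$. In that case the expectation of the last term in \eqref{eq:linear} tends to zero as $M\to\infty$, uniformly in $n$.

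For a general initial distribution, $\alpha_1^2/a\to0$ in probability, and the joint law of $(\alpha_2,\dots,\alpha_a)$ is within $o(1)$ of its stationary law in total variation. Letting $n\to\infty$ and then $M\to\infty$ shows that the left side of \eqref{eq:linear} is $o_P(1)$. The term $X^\top J\alpha'$ is treated in the same way. By the conditional Chebyshev inequality, \eqref{eq:err} is $o_P\{(aN)^{-1/2}\}$, and $aN=nN/b$. \qed

\section{Proof of Theorem~\ref{thm:scd}}
\label{app:scd}

Fix $\lambda\in\mathbb R^r$ and take $t=\lambda^\top t_d$. By Theorem~\ref{thm:swap}, the conditional characteristic function of $\sqrt n\,\lambda^\top(\tilde d_{n,N}-d_n)$ given the sample converges in probability to that of $\mathrm N(0,\lambda^\top\Gamma\lambda/N)$. Together with \eqref{eq:oracle}, this gives
\[
\sqrt n\,\tilde d_{n,N}\stackrel d\to\mathrm N(\delta,\Sigma+\Gamma/N).
\]

To treat $\tilde\Omega_{n,N}$, pass to a subsequence along which the conditions on the sample and $\Sigma_n\to\Sigma$ hold almost surely, and condition on the sample. Let $\alpha_j=\sqrt b\,\lambda^\top(\bar d^{\,j}-d_n)$, and let $\bar e$ be the mean of the batch errors $e_j$. Then
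\[
\lambda^\top(\tilde\Omega_{n,N}-\Sigma_n)\lambda=\frac b{a-1}\sum_je_j^2-\frac{n\bar e^2}{a-1}+\frac{2\sqrt b}{a-1}\sum_j\alpha_je_j .
\]
The middle term is $O_P(1/a)$. Take $g$ and $\xi_j$ from Lemma~\ref{lem:approx}. The $\xi_j$ are independent and centered, with bounded fourth moments. Hence $a^{-1}\sum_j\xi_j^2\to\|g-\bar g\|^2$ in probability. Also $a^{-1}\sum_j\alpha_j\xi_j$ has variance $O(1/a)$, because $a^{-1}\sum_j\alpha_j^2\le\lambda^\top\Sigma_n\lambda$.

By Lemma~\ref{lem:approx} and the Cauchy--Schwarz inequality, replacing $\xi_j$ by $\sqrt{bN}e_j$ changes each of these two averages by $O(\epsilon)+o(1)$ in $L^1$. Letting $\epsilon\to0$ shows that the first term of the display tends to $\lambda^\top\Gamma\lambda/N$ and the last tends to zero. Polarization and Slutsky's theorem finish the proof. \qed

\section{Proof of Proposition~\ref{prop:gamma}}
\label{app:gamma}

We have $\nabla_\theta\log\{\pi(\theta)f(y\mid\theta)\}=2u-v$. For the kernel $t_d$, direct calculation using \eqref{eq:uH} gives
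\[
\varphi=\vech\{2(uv^\top+vu^\top)+\nabla v-vv^\top-3uu^\top-H\}=d-\vech\frac{\nabla^2_\theta(\pi f)}{\pi f}.
\]
For bounded $g$, Assumption~\ref{ass:smooth} therefore yields $\pi\,\E_\theta(\varphi g)=\pi d\,\bar g-\vech\nabla^2(\pi\bar g)$. The function $\pi\bar g$ is integrable, and this identity shows that its second derivatives are too. Their integrals vanish, as one sees by integrating twice by parts against a smooth cutoff $\chi(\theta/M)$ and letting $M\to\infty$. Hence $\Lambda(g)=\E_\pi(\bar g\,\lambda^\top d)$ for the kernel $\lambda^\top t_d$.

Let $\cK g=\bar g$. This is a contraction from $L^2$ of the marginal law of $Y$ to $L^2(\pi)$, and $\cK\cK^*$ is the transition operator of $(\vartheta_k)$. With $g_0=\cK^*(\lambda^\top d)$, definition \eqref{eq:gamma} reads
\[
\lambda^\top\Gamma\lambda=\sup_g\{2\langle g_0,g\rangle-\langle g,(I-\cK^*\cK)g\rangle\}.
\]
If $\cK^*\cK$ is replaced by $\rho\cK^*\cK$ with $0<\rho<1$, the supremum is $\langle g_0,(I-\rho\cK^*\cK)^{-1}g_0\rangle$. The modified objective increases to the original one as $\rho\uparrow1$. Interchanging the suprema over $g$ and $\rho$ and applying monotone convergence gives
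\[
\lambda^\top\Gamma\lambda=\sum_{k\ge0}\langle g_0,(\cK^*\cK)^kg_0\rangle=\sum_{k\ge1}\E\{\lambda^\top d(\vartheta_0)\,\lambda^\top d(\vartheta_k)\}.
\]
The chain is reversible, so the matrices in the proposition are symmetric, and polarization completes the proof. \qed

\end{document}
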